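# Estimating Classification and Regression Errors without Labels: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Donmez, Lebanon and Balasubramanian showed that when the label marginal is known, maximum likelihood recovers the risks of classifiers and regression models from unlabeled data. We give a short, self-contained proof of their consistency theorem. It uses the law of large numbers, the inequality $\log u\le u-1$ and, for regression, the eigenvalues of a symmetric matrix. It needs neither induction on the number of predictors nor a general theorem on maximum likelihood. The proof removes the weak learner assumption in classification and isolates a sign condition that is necessary in regression.

**Keywords:** unsupervised risk estimation, maximum likelihood, identifiability, strong consistency

## 1. Introduction

The quality of a predictor $f:\mathcal X\to\mathcal Y$ is measured by its risk

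$$R(f)=\mathsf E\,L(y,f(x)),$$

where $L$ is typically the 0-1 loss in classification and the squared loss in regression. Although the risk involves the label $y$, Donmez et al. (2010) found that it can be estimated without observing any labels. They fit a noise model to the outputs of $k\ge1$ predictors on $n$ unlabeled examples, using only the marginal $p(y)$. Their main theorem says that the model is identifiable and that the maximum likelihood estimates of its parameters are strongly consistent. In particular,

$$\hat R(f_j)\to R(f_j)\quad\text{almost surely},\qquad j=1,\dots,k.$$

The theorem consists of their Proposition 3 and Corollaries 4–5 for classification, and their Proposition 8 and Corollaries 9–10 for regression.

The original proof establishes identifiability by two inductions on $k$. It then checks the five hypotheses of a general consistency theorem in the style of Wald (1949), quoted from Ferguson (1996). Both stages can be avoided. The parameters can be read directly from a marginal probability, or from a mean and a covariance. Moreover, up to a constant, the average negative loglikelihood is a finite sum of nonnegative terms. This sum tends to zero at the true parameter and is no larger at the estimate. Each term therefore tends to zero at the estimate, which gives consistency.

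Section 2 sets out the two models. Section 3 contains the proofs, including a necessary correction to the regression statement when the labels have mean zero. Section 4 discusses earlier work and the origin of the ingredients.

## 2. Unsupervised Risk Estimation Framework

We use the models of Donmez et al. (2010). A hidden label $y$ is drawn from the known distribution $p(y)$. Given $y$, the predictors produce independent outputs $\hat y_j\sim p_{\theta_j}(\cdot\mid y)$. Write $p_\theta$ for the resulting distribution of $\hat y=(\hat y_1,\dots,\hat y_k)$. The model is *identifiable* if $\theta\mapsto p_\theta$ is injective.

The data are iid vectors $\hat y^{(1)},\dots,\hat y^{(n)}$ from $p_{\theta^*}$, with loglikelihood

$$\ell_n(\theta)=\sum_{i=1}^n\log p_\theta(\hat y^{(i)}).$$

The *collaborative* estimator $\hat\theta_n$ is any maximizer of $\ell_n$ over a parameter set $\Theta$ containing $\theta^*$. We use only that $\hat\theta_n\in\Theta$ and

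$$\ell_n(\hat\theta_n)\ge\ell_n(\theta^*).\tag{1}$$

The *non-collaborative* estimator applies the case $k=1$ to each predictor separately, and does not assume conditional independence. In both models below, $R(f_j)=g(\theta_j^*)$ for a polynomial $g$, and the risk estimate is $\hat R(f_j)=g(\hat\theta_{n,j})$.

### 2.1 Classification

Here $\mathcal Y=\{1,\dots,l\}$ with $l\ge 2$, and $\Theta\subseteq[0,1]^k$. The noise is symmetric:

$$p_{\theta_j}(\hat y_j\mid y)=\begin{cases}\theta_j,&\hat y_j=y,\\ (1-\theta_j)/(l-1),&\hat y_j\ne y,\end{cases}\qquad g(\theta_j)=1-\theta_j.\tag{2}$$

### 2.2 Regression

Here $y\sim N(\mu,\sigma^2)$ and

$$\hat y_j\mid y\sim N(\theta_jy,\ \theta_j^2\tau^2),\qquad g(\theta_j)=\theta_j^2\tau^2+(1-\theta_j)^2(\mu^2+\sigma^2),\tag{3}$$

with known $\mu\in\mathbb R$ and $\sigma,\tau>0$. The parameter $\theta_j=a_j'/a$ is the ratio of the slope of $f_j$ to the true slope $a\ne0$. Equivalently, with $\mathbf 1$ the all-ones vector,

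$$\hat y_j=\theta_jz_j,\qquad z\sim N(\mu\mathbf 1,\Sigma),\qquad\Sigma=\tau^2I+\sigma^2\mathbf 1\mathbf 1^\top.\tag{4}$$

The matrix $\Sigma$ is positive definite and all its entries are positive. A density exists only when every $\theta_j\neq0$, so for likelihood purposes $\Theta\subseteq(\mathbb R\setminus\{0\})^k$. Nothing is lost by this. A predictor with $\theta_j^*=0$ always outputs zero, so it is almost surely recognized from one observation and can be set aside.

## 3. Consistency of $\hat\theta_n$ and $\hat R(f_j)$

Both proofs use the function

$$h(u)=u-1-\log u,\qquad h(0)=+\infty.$$

From $\log u=2\log\sqrt u\le2(\sqrt u-1)$ we get $h(u)\ge(\sqrt u-1)^2$. Since $h$ is continuous at $1$ and $h(1)=0$,

$$h\ge0,\qquad\text{and}\qquad h(u_n)\to0\iff u_n\to1.\tag{5}$$

Randomness enters only through the strong law of large numbers, applied to finitely many sample averages. In each proof we fix an outcome for which these averages converge and argue deterministically. The conclusions thus hold for all choices of maximizers at once.

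### 3.1 Consistency of Classification Risk Estimation

**Proposition 1** *Suppose that $p(y)$ is not uniform. Then model (2) is identifiable on $[0,1]^k$. If $\theta^*\in(0,1)^k$, then $\hat\theta_n\to\theta^*$ almost surely.*

**Corollary 2** *Under the same assumptions, the non-collaborative estimator also converges to $\theta^*$ almost surely, whatever the dependence between the classifiers. For both estimators, $\hat R(f_j)\to R(f_j)$ for all $j$ almost surely.*

**Proof** Each $\hat y_j$ follows the model with $k=1$, to which Proposition 1 applies. The risk estimates converge because $g$ is continuous. ■

**Proof (of Proposition 1)** Choose a label $t$ with $\alpha=p(y=t)\ne1/l$. For every $j$,

$$p_\theta(\hat y_j=t)=\alpha\theta_j+(1-\alpha)\frac{1-\theta_j}{l-1}=\frac{1-\alpha}{l-1}+\frac{l\alpha-1}{l-1}\,\theta_j.\tag{6}$$

The slope is nonzero, so $\theta_j$ is an affine function of the probability vector $p_\theta$. This proves identifiability.

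Let $q_n(w)$ be the fraction of observations equal to $w\in\mathcal Y^k$. By the strong law, $q_n(w)\to p_{\theta^*}(w)>0$ for every $w$. Take $n$ large enough that all $q_n(w)>0$. Since $p_\theta$ and $q_n$ both sum to one,

$$F_n(\theta)\overset{\text{def}}=\sum_wq_n(w)\,h\!\left(\frac{p_\theta(w)}{q_n(w)}\right)=\sum_wq_n(w)\log q_n(w)-\frac{\ell_n(\theta)}n.\tag{7}$$

By (1) and (5), $F_n(\hat\theta_n)\le F_n(\theta^*)\to0$. The terms of $F_n(\hat\theta_n)$ are nonnegative, so each tends to zero. The weights $q_n(w)$ have positive limits, so (5) gives $p_{\hat\theta_n}(w)/q_n(w)\to1$ for every $w$. Thus $p_{\hat\theta_n}\to p_{\theta^*}$, and (6) gives $\hat\theta_n\to\theta^*$. ■

The original statement assumes $1/l<\theta_j^*<1$ and is therefore a special case. A maximizer over $[0,1]^k$ always exists, since the likelihood is a polynomial. If $\theta^*\in(1/l,1)^k$, that maximizer eventually lies in this open cube, so the maximum over the open cube is eventually attained as well.

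Conditional independence served only to ensure $p_{\theta^*}(w)>0$. The same proof therefore covers correlated classifiers with additional dependence parameters, provided that each classifier obeys (2) and every output pattern has positive true probability.

### 3.2 Consistency of Regression Risk Estimation

**Proposition 3** *Consider model (3).*

*(a) For $\theta,\eta\in\mathbb R^k$, we have $p_\theta=p_\eta$ if and only if either $\eta=\theta$, or $\mu=0$ and $\eta=-\theta$.*

*(b) If $\mu\ne0$, or if $-\theta^*$ is not in the closure of $\Theta$, then $\hat\theta_n\to\theta^*$ almost surely. In every case, almost surely there are signs $s_n\in\{-1,1\}$ such that $s_n\hat\theta_n\to\theta^*$.*

**Corollary 4** *If $\mu\ne0$ or $-\theta^*$ is not in the closure of $\Theta$, the collaborative risk estimates satisfy $\hat R(f_j)\to R(f_j)$ for all $j$ almost surely. If this condition holds in each one-predictor problem, the non-collaborative parameter and risk estimates are strongly consistent, whatever the dependence between the predictors.*

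**Proof** Apply Proposition 3(b), with $k=1$ in the non-collaborative case, and use the continuity of $g$. ■

**Proof (of Proposition 3)** By (4), $p_\theta$ is Gaussian with mean $\mu\theta$ and covariance entries $\theta_j\theta_r\Sigma_{jr}$. Since every $\Sigma_{jr}>0$, the equality $p_\theta=p_\eta$ is equivalent to $\mu\theta=\mu\eta$ and $\theta\theta^\top=\eta\eta^\top$. The last equation says that $\eta=\pm\theta$. This proves (a).

For (b), let $m$ and $S$ be the sample mean and sample covariance of the outputs, both normalized by $1/n$. By the strong law,

$$m_j\to\mu\theta_j^*,\qquad S_{jr}\to\theta_j^*\theta_r^*\Sigma_{jr}.\tag{8}$$

Take $n$ large enough that $S$ is positive definite. For a candidate $\theta$, put

$$v_j=\frac{m_j}{\theta_j}-\mu,\qquad W_{jr}=\frac{S_{jr}}{\theta_j\theta_r}.$$

The rescaled outputs $(\hat y_j/\theta_j)_j$ have sample mean $\mu\mathbf 1+v$ and sample covariance $W$. The Gaussian density in (4) therefore gives

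$$-\frac2n\ell_n(\theta)=\log\det(2\pi\Sigma)+\log\prod_j\theta_j^2+v^\top\Sigma^{-1}v+\operatorname{tr}(\Sigma^{-1}W).$$

Let $\lambda_1,\dots,\lambda_k>0$ be the eigenvalues of the symmetric matrix $\Sigma^{-1/2}W\Sigma^{-1/2}$. Their sum is $\operatorname{tr}(\Sigma^{-1}W)$ and their product is $\det S/(\det\Sigma\cdot\prod_j\theta_j^2)$. Hence

$$F_n(\theta)\overset{\text{def}}=v^\top\Sigma^{-1}v+\sum_jh(\lambda_j)=-k-\log\det(2\pi S)-\frac2n\ell_n(\theta).\tag{9}$$

At $\theta=\theta^*$, (8) gives $v\to0$ and $W\to\Sigma$. By (1) and (5), it follows that $F_n(\hat\theta_n)\le F_n(\theta^*)\to0$.

The terms of $F_n(\hat\theta_n)$ are nonnegative, so each tends to zero. Thus at $\theta=\hat\theta_n$ we also have $v\to0$ and all $\lambda_j\to1$, and the latter means $W\to\Sigma$. If $\mu\ne0$, then (8) finishes the proof:

$$\hat\theta_{n,j}=\frac{m_j}{\mu+v_j}\to\theta_j^*.$$

If $\mu=0$, we use instead

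$$\hat\theta_{n,1}\hat\theta_{n,j}=\frac{S_{1j}}{W_{1j}}\to\theta_1^*\theta_j^*.$$

Let $s_n$ be the sign of $\hat\theta_{n,1}\theta_1^*$. The case $j=1$ gives $s_n\hat\theta_{n,1}\to\theta_1^*\neq0$, and dividing by this gives $s_n\hat\theta_{n,j}\to\theta_j^*$ for all $j$. If $s_n=-1$ infinitely often, then $-\theta^*$ is in the closure of $\Theta$. Otherwise $\hat\theta_n\to\theta^*$. ■

Identity (9) also shows that maximizers exist. Fix $n$ with $S$ positive definite. On the set where $F_n(\theta)\le F_n(\theta^*)$, the $\lambda_j$ are bounded away from $0$ and $\infty$. The same then holds for $W_{jj}$ and for $\theta_j^2=S_{jj}/W_{jj}$, so this set is compact. The maximum of $\ell_n$ is therefore attained on $(\mathbb R\setminus\{0\})^k$ and on any relatively closed subset containing $\theta^*$, such as its orthant.

The sign condition cannot be omitted. Take $\mu=0$ and $k=1$. The parameters $\theta=1$ and $\theta=-1$ both produce outputs distributed as $N(0,\sigma^2+\tau^2)$, but their risks are $\tau^2$ and $\tau^2+4\sigma^2$. No estimator is consistent at both.

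Proposition 8 of Donmez et al. (2010) assumes only $a\ne0$, so it and its corollaries need this qualification. The densities in its proof have $\theta_j$ in place of $|\theta_j|$ in the normalizing constant, which tacitly takes the parameters to be positive. Proposition 3 above covers positive parameters for every $\mu$, and arbitrary signs for $\mu\ne0$. It also covers every compact $\Theta$ on which the model is identifiable, and hence every case allowed by the general theorem they invoke.

## 4. Discussion

The consistency theorem reduces to the marginal formula (6) and the two identities (7) and (9). These replace both inductions and the case analysis over partitions of the classifiers in the original proof. They also replace the general consistency theorem, together with its compactness, domination and measurability conditions. The only probabilistic limit theorem left is the ordinary strong law.

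The ingredients are classical, and the contribution is their use to shorten this particular proof. Equation (6) is the base case of the induction of Donmez et al. (2010). The observation here is that it already settles every $k$, because a joint distribution determines its marginals. Comparing a fitted multinomial with the empirical frequencies to prove consistency goes back to Rao (1957); see also Birch (1964) and Brøns and Keiding (1971). The quantity (7) is a Kullback–Leibler divergence written with nonnegative terms. The quantity (9) is twice its Gaussian counterpart, the discrepancy function of factor analysis and moment structure models, for which consistency was studied by Gill (1976) and Shapiro (1984). Reducing the Gaussian likelihood to eigenvalues is a standard device, reviewed by Anderson and Olkin (1985). No result from these papers is assumed above.

Likelihood estimation of error rates with hidden labels dates to Dawid and Skene (1979). Among later works, Jaffe et al. (2015) and Steinhardt and Liang (2016) use spectral and moment methods with at least three conditionally independent classifiers or views. Bonald and Combes (2017) study identifiability for binary symmetric noise without using a known label marginal. Hanada and Futami (2026) analyze maximum likelihood on a compact parameter set for three or more binary annotators. These results concern other estimators or hypotheses and do not contain the theorem proved here, which includes a single predictor. We know of no earlier proof of the full theorem other than the original one.
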